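# Platooning by Damping the Largest Error: A Stability Criterion and Order-Sharp Bounds on Gently Varying Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arefizadeh, Talebpour and Zelenko proposed that each double-integrator vehicle of a platoon damp the larger of two errors: its deviation from a position-dependent desired speed, and its deviation from a constant time headway $T$. We ask what this max-error feedback, with gain $k$, guarantees once its sliding motions are taken into account. For Lipschitz systems with any number of errors per input, each affine in the directly actuated state, we show that the feedback is globally exponentially stabilizing for some gain exactly when the motion along the Chebyshev center of the errors is globally exponentially stable. For platoons we consider speed profiles that are bounded above and away from zero, with Lipschitz constant $M$. When $M(1+1/k)$ is small, the worst relative error over all such roads, all platoon lengths and all Filippov solutions starting without error is of exact order $M(1+1/k)$, and no collision occurs. The term $M/k$ is caused by the switching and already appears on roads whose speed varies arbitrarily little. For arbitrary $M$, a sufficiently large gain, independent of the platoon length, gives bounded errors and no collisions if the initial relative error is below $T/(1+T)$. If $k<M<1/T$, two vehicles starting without error can collide.

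## I. Introduction

A vehicle in a platoon has one input and two tasks. It should drive at the speed assigned to its position, and it should keep a safe time headway to its predecessor. Arefizadeh, Talebpour and Zelenko [1] proposed a simple way to share the input: at each moment, make the larger error decay exponentially. Their law needs only the speed profile and instantaneous on-board measurements. They also suggested it as a general method for systems with more outputs than inputs, and left that generalization open.

The two tasks conflict wherever the desired speed changes, as Besselink and Johansson [2] pointed out. Those authors replaced the headway by a delay-based spacing policy and proved string stability in the sense of [3], extended to disturbances. Their controller uses the times at which the predecessor and the leader passed the current position. Recent headway-based laws come with safety and string stability guarantees [4], [5], but their reference is the motion of the leader and not a profile attached to the road. Selector and override schemes also share one input among several outputs [6], [7]. They take minima and maxima of candidate control values, whereas the law of [1] selects by the size of the error. This difference produces sliding motions.

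The analysis in [1] does not account for sliding, and its key decay lemma fails for that reason. This leaves a basic question: *what does damping the largest error actually guarantee?* To our knowledge it has not been studied.

We give two answers. For general Lipschitz systems whose errors are affine in the actuated states, we obtain a necessary and sufficient condition for exponential stabilization at some gain. For platoons, we bound every solution uniformly in the number of vehicles, on roads with any number of speed drops and rises. On gently varying roads we show that the bound has the right order in both the slope and the gain.

The upper bounds compare the platoon with stationary profiles. This idea comes from the work of Shen and Shikh-Khalil [8] and Shen [9] on first-order follow-the-leader models. The feedback of [1] is second order, discontinuous and without unique solutions, so the comparison needs an additional invariant region.

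Section II explains how sliding arises, and Section III states the results. Sections IV and V contain the proofs. Section VI treats the parameters simulated in [1]. Sections VII and VIII discuss the findings and conclude.

## II. Motivation

Consider vehicles $\dot x_i=y_i$, $\dot y_i=u_i$, $i=1,\dots,n$, led by vehicle 1. Let $v$ be the desired speed profile, let $s_i=x_{i-1}-x_i$ be the gap, and put $h=1+T$. The error terms are
$$\varepsilon_{i1}=y_i-v(x_i),\qquad \varepsilon_{i2}=s_i-Ty_i ,$$
and the leader has only the first. Let $\delta_i=\max_j|\varepsilon_{ij}|$. The *target curve* $\Gamma^*$ is the set where all errors vanish. The feedback of [1] is the case $k=1$ of
$$u_i=\begin{cases}v'(x_i)y_i-k\varepsilon_{i1}, & |\varepsilon_{i1}|\ge|\varepsilon_{i2}|\ \text{ or } i=1,\\[2pt] (y_{i-1}-y_i+k\varepsilon_{i2})/T, & \text{otherwise.}\end{cases}\tag{1}$$

Lemma 1 of [1] asserts that $\delta_i(t)=\delta_i(0)e^{-t}$. No notion of solution can have this property. Start two vehicles on $\Gamma^*$ with the leader at the beginning of a speed drop. If the errors stayed zero, the follower would keep its speed for $T$ seconds. Its gap would then be constant, so the leader could not slow down.

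The obstruction is the weighted mean of the errors,
$$w_i=\frac{T\varepsilon_{i1}+\varepsilon_{i2}}{h}=\frac{s_i-Tv(x_i)}{h}.\tag{2}$$
It depends only on positions, so the input cannot change its rate instantly. We have $|w_i|\le\delta_i$, with equality on the surface $\varepsilon_{i1}=\varepsilon_{i2}$. If $|w_i|$ fails to decay at rate $k$ there, both branches of (1) push the state onto the surface, and the vehicle slides with speed $(s_i+v(x_i))/h$. If $|w_i|$ decays faster, the vehicle may stay on the surface or leave it on either side. A guarantee must therefore cover many solutions.

## III. Problem Statement and Main Results

We first consider the general system
$$\dot z=f(z,y),\qquad \dot y_i=u_i,\qquad \varepsilon_{ij}=\beta_{ij}\big(y_i-\phi_{ij}(z)\big),\tag{3}$$
with $i=1,\dots,n$ and $j=1,\dots,m_i$. The weights $\beta_{ij}$ are positive, and $f$ and $\phi_{ij}$ are globally Lipschitz. All norms are maximum norms. The *max-error feedback* is $u_i=u_{ij}$, where $j$ is the first index with $|\varepsilon_{ij}|=\delta_i$ and
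$$u_{ij}=D\phi_{ij}(z)f(z,y)-k\big(y_i-\phi_{ij}(z)\big).$$
Up to the irrelevant sign of $\varepsilon_{i2}$, the law (1) is of this form.

**Definition 1.** The *center* $\bar y_i(z)$ is the value of $y_i$ that minimizes $\delta_i$. The *radius* $R_i(z)$ is the minimum value. We write $\eta_i=y_i-\bar y_i(z)$. The *center system* is $\dot z=f(z,\bar y(z))$.

**Definition 2.** A *solution* is a locally absolutely continuous curve $(z,y)$ such that $\dot z=f(z,y)$ and, for each $i$, the function $e^{kt}\delta_i$ is constant on every interval on which $\eta_i\ne0$.

Lemma 1 below shows that these are exactly the Filippov solutions [10] when the $\phi_{ij}$ are $C^1$. The definition also covers profiles with corners. Stability always refers to all solutions.

**Theorem 1.** *Let $f(0,0)=0$ and $\phi_{ij}(0)=0$. The following are equivalent:*

1) *the max-error feedback makes the origin globally exponentially stable for some $k>0$;*
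2) *it does so for all sufficiently large $k$;*
3) *the origin is globally exponentially stable for the center system.*

*The gain needed in 2) depends only on the Lipschitz constants, the range of the weights, and the constants of the exponential estimate in 3). It does not depend on the dimensions.*

*Remark.* With two errors per input, $\bar y_i=(\beta_{i1}\phi_{i1}+\beta_{i2}\phi_{i2})/(\beta_{i1}+\beta_{i2})$. For linear data, 3) is then a Hurwitz test. The test cannot be applied to the errors separately. Take $\dot z=y\in\mathbb R^2$ with unit weights, and let the first and second errors be $y-Kz$ and $y-K^{\top}z$, where $K=\left(\begin{smallmatrix}-1&3\\0&-1\end{smallmatrix}\right)$. Damping only the first errors stabilizes the system, and so does damping only the second. Damping the larger fails for every gain, because $(K+K^\top)/2$ has the eigenvalue $1/2$.

On a varying road the errors of a platoon cannot stay at zero, so a different kind of statement is needed. Fix $T,k,M>0$. Call $v$ *admissible* if it is $M$-Lipschitz and $0<v_{\min}\le v_{\max}<\infty$, where $v_{\min}=\inf v$ and $v_{\max}=\sup v$. Put $r=v_{\max}/v_{\min}$. The *initial relative error* is $\max_i\delta_i(0)/v(x_i(0))$.

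**Theorem 2.** *There are constants $c,C>0$, depending only on $T$, such that the following hold for the feedback (1).*

1) *(Gentle roads.) Suppose that $\Delta_0\ge0$ and*
$$\Delta:=\Delta_0+CM\Big(1+\frac1k\Big)<\frac{T}{1+T}.$$
*Then for every admissible $v$, every $n$, and every solution with initial relative error at most $\Delta_0$,*
$$\delta_i(t)\le\Delta\,v(x_i(t)),\qquad s_i(t)\ge (T-h\Delta)\,v(x_i(t))>0\qquad(t\ge0).$$

2) *(All roads, large gain.) Let $v$ be admissible and $0<\Delta_0<T/(1+T)$. There are $k_0,\kappa>0$, depending only on $T,M,r,\Delta_0$, with the following property. For $k\ge k_0$ and every $n$, every solution with initial relative error at most $\Delta_0$ satisfies*
$$s_i\ge\kappa v_{\min},\qquad y_i\ge v(x_i)/h,\qquad \delta_i\le 2r\,v_{\max}\qquad(t\ge0).$$

3) *(Sharpness.) Let $v(x)=1+(M/\omega)\sin\omega x$ with $\omega$ sufficiently large. Then for some $n$, some solution starting on $\Gamma^*$ reaches $\delta_i\ge c\min\{1,M/k\}$. Moreover, if $M(1+1/k)\le1$, there is an admissible profile on which some solution starting on $\Gamma^*$ reaches $\delta_i\ge cM(1+1/k)\,v(x_i)$.*

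4) *(Collisions.) If $k<M<1/T$, there is an admissible piecewise linear speed drop on which a solution with two vehicles, starting on $\Gamma^*$, reaches $s_2=0$.*

*Remark.* In items 1) and 2) the inputs are also bounded uniformly in $n$, by (7) below. The threshold $T/(1+T)$ cannot be raised, since a state with that relative error can have a zero gap. Item 4), with $k=1$ and $T<1$, shows that the non-collision statement of [1, Theorem 1] does not hold for all solutions under the assumption $MT<1$ alone.

## IV. Proof of Theorem 1

We repeatedly use the fact that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

The center is the unique root of $\max_j\varepsilon_{ij}+\min_j\varepsilon_{ij}=0$. It is nondecreasing in each $\phi_{ij}$ and commutes with their common translation, so it is Lipschitz in $z$. The radius is Lipschitz as well. Above the center all largest errors are positive, and below it they are negative. Hence
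$$y_i=\min_j\Big(\phi_{ij}+\frac{\delta_i}{\beta_{ij}}\Big)\ \text{ if }\eta_i\ge0,\qquad y_i=\max_j\Big(\phi_{ij}-\frac{\delta_i}{\beta_{ij}}\Big)\ \text{ if }\eta_i\le0,\tag{4}$$
and
$$(\min_j\beta_{ij})|\eta_i|\le\delta_i-R_i\le(\max_j\beta_{ij})|\eta_i|.\tag{5}$$

**Lemma 1.** *A solution on $[0,\infty)$ exists from every initial state. If the $\phi_{ij}$ are $C^1$, the solutions of Definition 2 are exactly the Filippov solutions of the max-error feedback.*

**Proof.** For existence, use (4) with $\delta_i=\delta_i(0)e^{-kt}$ until $y_i$ meets the center, and keep $y_i=\bar y_i(z)$ afterwards. This gives a Lipschitz differential equation for $z$ that changes at most $n$ times.

Now let the $\phi_{ij}$ be $C^1$, and call $j$ *active* if $|\varepsilon_{ij}|=\delta_i$. Along any absolutely continuous curve with $\dot z=f$ we have $\dot\varepsilon_{ij}+k\varepsilon_{ij}=\beta_{ij}(\dot y_i-u_{ij})$. Hence, for almost every $t$ and every active $j$,
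$$\beta_{ij}(\dot y_i-u_{ij})=\operatorname{sgn}(\varepsilon_{ij})\,(\dot\delta_i+k\delta_i).\tag{6}$$
Both sides vanish almost everywhere on $\{\delta_i=0\}$.

For a Filippov solution, $\dot y_i$ is a convex combination of the active $u_{ij}$. If $\eta_i\ne0$, the active errors have the same sign, so (6) forces $\dot\delta_i+k\delta_i=0$.

Conversely, take a solution of Definition 2 and a time at which (6) holds. Choose signs $\sigma_i$ for the indices with $\eta_i=0$. The open set where $\sigma_i\eta_i>0$ for these indices has the current state in its closure. So some tuple $(j_i)$ is selected on a subset of it that has positive measure in every neighborhood of the state. The vector $(u_{ij_i})_i$ belongs to the Filippov set, and each $j_i$ is active.

By (6), $\dot y_i-u_{ij_i}$ vanishes if $\eta_i\neq0$, and has the sign of $\sigma_i(\dot\delta_i+k\delta_i)$ otherwise. Varying the signs, we find that the Filippov set translated by $-\dot y$ meets every closed orthant. A closed convex set with this property contains $0$, by the separation theorem. ∎

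Every trajectory of the center system, with $y=\bar y(z)$, is a solution for every $k$. Thus 1) implies 3). Clearly 2) implies 1).

Assume 3), and let $\Psi_t$ be the flow of the center system. Choose $t_*$ such that $\|\Psi_{t_*}z\|\le\|z\|/2$ for all $z$. As in the standard converse Lyapunov theorem [11], put
$$U(z)=\int_0^{t_*}\|\Psi_tz\|\,dt .$$
This function is Lipschitz and comparable to $\|z\|$. Its derivative along the center system is at most $-\|z\|/2$.

Put $G=\max_i(\delta_i-R_i)$, which is comparable to $\|\eta\|$ by (5). Where $G>0$, a maximizing index has $\dot\delta_i=-k\delta_i\le-kG$. Also $|\dot R_i|$ is bounded by a constant times $\|z\|+G$. Therefore, almost everywhere,
$$\dot U\le-\tfrac12\|z\|+BG,\qquad \dot G\le-kG+B(\|z\|+G),$$
where $B$ depends only on the quantities listed in the theorem. It follows that
$$\frac{d}{dt}\Big(U+\frac{G}{4B}\Big)\le-\frac14\|z\|-\Big(\frac{k-B}{4B}-B\Big)G .$$
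For $k>B+4B^2$ this gives exponential decay of $\|z\|+\|\eta\|$, which proves 2). ∎

## V. Proof of Theorem 2

For a follower, the center is $(s_i+v(x_i))/h=v(x_i)+w_i$ and the radius is $|w_i|$. Moreover
$$\varepsilon_{i1}=w_i+\eta_i,\qquad\varepsilon_{i2}=w_i-T\eta_i .$$
Differentiating (4) off the center, and the formula for the center on it, gives almost everywhere
$$|\dot y_i|\le\max\big\{M|y_i|+k\delta_i,\ (|y_{i-1}-y_i|+k\delta_i)/T\big\}.\tag{7}$$
For the leader only the first term is present.

### A. Stationary profiles and an invariant region

Let $V$ be positive, bounded and Lipschitz, and let $\Phi$ be the time-$\tau$ map of $\dot x=V(x)$. Since $\int_x^{\Phi(x)}d\xi/V(\xi)=\tau$, we have $\Phi'=V(\Phi)/V$. Call $V$ a *stationary profile with time gap $\tau$* if
$$hV(x)=\Phi(x)-x+v(x).\tag{8}$$
This means that vehicles following $V$ at intervals of $\tau$ seconds all stay on the center. By (2) and (8), any follower satisfies
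$$h\big(v(x_i)+w_i-V(x_i)\big)=x_{i-1}-\Phi(x_i).\tag{9}$$

**Lemma 2.** *Let $0<\tau<h$, and let $\mu>0$ satisfy $\min\{r,e^{\mu\tau}\}-1+M\le h\mu$. Then there is a $\mu$-Lipschitz stationary profile with time gap $\tau$ such that*
$$\frac{v_{\min}}{h-\tau}\le V\le\frac{v_{\max}}{h-\tau},\qquad h-\frac{e^{\mu\tau}-1}{\mu}\le\frac vV\le h-\frac{1-e^{-\mu\tau}}{\mu}.\tag{10}$$

**Proof.** Consider the $\mu$-Lipschitz functions that obey the first pair of bounds, and the map $V\mapsto(\Phi-\mathrm{id}+v)/h$. It preserves these bounds, because $\Phi(x)-x$ is $\tau$ times an average of $V$.

Along $\dot x=V(x)$, the function $\ln V$ changes at rate at most $\mu$. Hence $|\Phi'-1|\le\min\{r,e^{\mu\tau}\}-1$, and the map also preserves the Lipschitz constant.

The map is order preserving. Its iterates, starting from the constant $v_{\min}/(h-\tau)$, therefore increase and converge locally uniformly to a solution of (8). Finally, $(\Phi(x)-x)/V(x)$ lies between $\int_0^\tau e^{-\mu t}dt$ and $\int_0^\tau e^{\mu t}dt$. With (8), this gives the second pair of bounds. ∎

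**Lemma 3.** *Let $V_\pm$ be $\mu$-Lipschitz stationary profiles such that $P=V_+-v$ and $Q=v-V_-$ are positive. Suppose that for some $\gamma\in(0,1)$ and all $x$,*
$$(1-\gamma)\max\{P,Q\}<\min\{P,Q\},\tag{11}$$
$$k\min\{P,Q\}>\gamma\max\{1,1/T\}\big[P+Q+(h\mu+TM)V_+\big]+(\mu+M)V_+ .\tag{12}$$
*If $\delta_i(0)\le\min\{P,Q\}(x_i(0))$ for all $i$, then every solution satisfies*
$$-Q(x_i)\le\varepsilon_{ij}\le P(x_i)\qquad\text{for all } i,j \text{ and } t\ge0 .$$

**Proof.** We use induction on $i$ and treat the leader last. Let $i\ge2$, and assume that $V_-(x_{i-1})\le y_{i-1}\le V_+(x_{i-1})$ at all times. Write $a=\varepsilon_{i1}$, $b=\varepsilon_{i2}$, $\delta=\delta_i$ and $w=w_i$. Evaluate $P$, $Q$ and $V_\pm$ at $x_i$ unless stated otherwise. Define
$$N_+=\delta-\gamma\max\{0,\min(-a,-b)\},\qquad N_-=\delta-\gamma\max\{0,\min(a,b)\},$$
$$\psi=\max\{N_+-P,\ N_--Q\}.$$
Initially $\psi\le0$.

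If $a$ or $b$ is positive, then $N_+=\delta$. If one of them is negative, then $N_-=\delta$. So $\psi\le0$ implies $a,b\in[-Q,P]$, and it suffices to show that $\psi$ stays nonpositive.

Suppose instead that $\psi(t_0)=0$ and $\psi>0$ on $(t_0,t_1]$. We show that $\dot\psi\le\mu\psi$ almost everywhere just after $t_0$, which contradicts Gronwall's inequality.

*(i) Times with $a\ne b$.* Here $\dot\delta=-k\delta$. By (2),
$$T\dot a+\dot b=d,\qquad d:=y_{i-1}-y_i-T\tfrac{d}{dt}v(x_i).$$
Let $m=\max\{0,\min(-a,-b)\}$. Almost everywhere, one of the following holds:

- $m=0$ and $\dot m=0$;
- $\delta=-a$, $m=-b$, and $\dot m=Tk\delta-d\ge-|d|$;
- $\delta=-b$, $m=-a$, and $\dot m=(k\delta-d)/T\ge-|d|/T$.

The same argument applies to $N_-$. Since $\psi>0$ implies $\delta>\min\{P,Q\}$, we obtain
$$\dot\psi\le-k\min\{P,Q\}+\gamma\max\{1,1/T\}\big(|y_{i-1}-y_i|+TM|y_i|\big)+(\mu+M)|y_i| .\tag{13}$$

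At $t_0$ we have $V_-\le y_i\le V_+$ and $-Q\le w\le P$. Equations (2) and (8) then give $0<s_i\le hV_+$. By the induction hypothesis,
$$|y_{i-1}-y_i|\le P+Q+\mu hV_+ .$$
So the right side of (13) is negative at $t_0$, by (12). It is continuous in $t$, and hence remains negative just after $t_0$.

*(ii) Times with $a=b=w$.* Suppose $w\ge0$. Then $N_+=w$, and (11) gives
$$N_--Q=(1-\gamma)w-Q<(1-\gamma)(w-P).$$
Thus $\psi=w-P>0$, and $y_i=v(x_i)+w>V_+(x_i)$. By (9), $h\psi=x_{i-1}-\Phi_+(x_i)$. Almost everywhere on this set of times,
$$h\dot\psi=y_{i-1}-\frac{V_+(\Phi_+(x_i))}{V_+(x_i)}\,y_i\le V_+(x_{i-1})-V_+(\Phi_+(x_i))\le\mu h\psi .$$
If $w<0$, we find in the same way that $h\psi=\Phi_-(x_i)-x_{i-1}$ and $y_i<V_-(x_i)$. Hence
$$h\dot\psi\le V_-(\Phi_-(x_i))-V_-(x_{i-1})\le\mu h\psi .$$

This completes the induction step. For the leader, take $\psi=\max\{a-P,-a-Q\}$. Since $\dot a=-ka$, inequality (13) holds without its middle term, and the argument in (i) applies. ∎

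### B. Proof of item 1)

By taking $C$ large, we may assume that $M$ is as small as required in terms of $T$. For $0<\lambda<T/h$ put
$$\tau_\pm=h-\frac1{1\pm\lambda},\qquad \mu=3M .$$
Then $0<\tau_-<\tau_+<h-\frac12$. For small $M$,
$$e^{\mu\tau_\pm}-1+M\le h\mu-M/2+O(M^2)\le h\mu ,$$
so Lemma 2 applies. By (10), there is $C_1=C_1(T)>0$ such that
$$|P/v-\lambda|\le C_1M,\qquad|Q/v-\lambda|\le C_1M .$$

Take $C\ge4C_1$, $\lambda=\Delta-C_1M$ and $\gamma=2C_1M/\lambda<1$. Then
$$\max\{\Delta_0,\Delta/2\}\,v\le\min\{P,Q\}\le\max\{P,Q\}\le\Delta v .$$
Condition (11) holds because $(1-\gamma)(\lambda+C_1M)<\lambda-C_1M$.

We have $P+Q\le4\lambda v$ and $V_+\le2v$. So the right side of (12) is at most $C_2Mv$, with $C_2=C_2(T)$. The left side is at least $k\Delta v/2\ge CMv/2$. Thus (12) holds once $C>2C_2$.

Lemma 3 gives $\delta_i\le\Delta v(x_i)$. The bound on the gap follows from $s_i=Tv(x_i)+hw_i$. ∎

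### C. Proof of item 2)

Take $\mu=(r-1+M)/h$, so that Lemma 2 applies for every $\tau\in(0,h)$. With $\tau_+=h-1/(2r)$, the bounds (10) give
$$v_{\max}\le P\le V_+\le2rv_{\max}.$$
By (8) and (10),
$$v\le hV_-\le v\Big(1+\frac{r\tau_-}{h-\tau_-}\Big).$$
Since $1/h<1-\Delta_0$, we can choose $\tau_->0$, depending only on $T,r,\Delta_0$, such that $\Delta_0v\le Q\le v$.

Condition (11) holds with $1-\gamma=\Delta_0/(4r^2)$. The right side of (12) is at most $v_{\max}$ times a constant that depends only on $T,M,r$. The left side is at least $k\Delta_0v_{\min}$. So (12) holds for all $k\ge k_0(T,M,r,\Delta_0)$.

Lemma 3 now gives $\delta_i\le2rv_{\max}$ and $y_i\ge V_-(x_i)\ge v(x_i)/h$. Finally, (9) gives
$$s_i\ge\Phi_-(x_i)-x_i\ge\tau_-v_{\min}/h .\qquad∎$$

### D. Proof of item 3)

The idea is that a fast ripple in the profile keeps a vehicle slightly above the center once it chooses the upper branch of (4). We let the vehicles make this choice one after another, $h$ seconds apart. This is the pace at which disturbances travel along a sliding platoon, so the small effects add up.

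*Construction.* Place infinitely many vehicles on $\Gamma^*$. This is possible because $x\mapsto x+Tv(x)$ is onto. The leader follows $\dot x_1=v(x_1)$. Follower $i$ stays on the center until time $hi$. For $t\ge hi$ it obeys
$$\delta_i(t)=\max_{hi\le t'\le t}e^{-k(t-t')}|w_i(t')|,\qquad \dot x_i=\min\Big\{v(x_i)+\delta_i,\ \frac{s_i+\delta_i}{T}\Big\}.\tag{14}$$
The first formula is a discounted form of Skorokhod's reflection [12].

Given $x_{i-1}$, the right side of the equation for $x_i$ is Lipschitz in the past of $x_i$ in the supremum norm. Picard iteration therefore gives a global trajectory. Its largest error is the function $\delta_i$ in (14), and
$$\eta_i=\min\{\delta_i-w_i,\ (\delta_i+w_i)/T\}\ge\frac{\delta_i-|w_i|}{\max\{1,T\}}\ge0 .\tag{15}$$
Where $\eta_i\neq0$ we have $\delta_i>|w_i|$, so $\dot\delta_i=-k\delta_i$. The first $n$ vehicles thus form a solution, for every $n$. Note also that $\dot\delta_i\ge-k\delta_i$ for $t\ge hi$.

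Let $D=\min\{1/4,c_*M/k\}$, where $c_*=c_*(T)$ is chosen below. Suppose that $\delta_i(t)\le D$ for all $i$ and $t$. We derive a contradiction for all large $\omega$.

For $\omega\ge4M$, all speeds lie in $[1/2,3/2]$. By (7), the accelerations are bounded independently of $i$ and $\omega$. In the rest of the argument, $O(\cdot)$ may depend on $T,k,M$, but not on $i$ or $\omega$. Put $W=\omega^2$.

*Step 1: the mean distance from the center.* There is an absolute constant $c_0>0$ such that
$$\int_0^{2\pi}\big|\,|\ell(\theta)-\sin\theta|-m\,\big|\,d\theta\ge c_0\tag{16}$$
for every affine function $\ell$ and every real $m$. Indeed, $\ell-\sin$ has second derivative at least $1/2$ on $[\pi/6,5\pi/6]$. So the part of this interval where it lies within $\epsilon$ of $m$ or $-m$ has measure at most an absolute constant times $\sqrt\epsilon$.

Put $\theta=\omega x_i$. A *cell* is a time interval during which $\theta$ runs between consecutive multiples of $2\pi$. The window $[hi,hi+W]$ contains between $\omega W/(4\pi)-2$ and $\omega W$ cells.

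As a function of $x_i$, the gap $s_i$ has bounded second derivative. Hence on each cell
$$w_i=\frac{TM}{h\omega}\big(\ell(\theta)-\sin\theta\big)+O(\omega^{-2})$$
for some affine $\ell$. By (16),
$$\int_{\rm cell}(\delta_i-|w_i|)\,d\theta\ge\frac{c_0TM}{h\omega}-2\pi\operatorname*{osc}_{\rm cell}\delta_i-O(\omega^{-2}).$$

Since $0\le\delta_i\le D$ and $\dot\delta_i\ge-kD$, the total variation of $\delta_i$ on the window is at most $D+2kDW$. Summing over the cells and using $dt\ge2\,d\theta/(3\omega)$, we get
$$\frac1W\int_{hi}^{hi+W}(\delta_i-|w_i|)\,dt\ge\frac{2}{3\omega}\Big(\frac{c_0TM}{4\pi h}-4\pi kD\Big)-O(\omega^{-2}).$$
Choose $c_*=c_0T/(32\pi^2h)$. With (15), this gives $c_1=c_1(T)>0$ such that
$$\frac hW\int_{hi}^{hi+W}\eta_i\,dt\ge\frac{c_1M}{\omega}-O(\omega^{-2}).\tag{17}$$

*Step 2: summation along the platoon.* For $i\ge 2+W/h$ define
$$Z_i(t)=x_i(hi+t)-(hi+t)+Ti .$$
Then $|Z_i'|\le1/2$. The identity $hy_i=s_i+v(x_i)+h\eta_i$ becomes
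$$Z_i(t)+hZ_i'(t)=Z_{i-1}(t+h)+q_i(hi+t),\qquad q_i=v(x_i)-1+h\eta_i .\tag{18}$$

Let $\chi(t)=\operatorname{sgn}(t)/W$ for $|t|\le W$, and $\chi=0$ elsewhere. Put
$$J_i=\int(Z_i+hZ_i')\,\chi\,dt .$$
Since $\chi$ is odd, $|J_i|\le W/2+h$ for every $i$. By (18),
$$J_i-J_{i-1}=\int q_i(hi+t)\chi(t)\,dt+\int_0^h\!\!\int Z_{i-1}'(t)\big[\chi(t-\sigma)-\chi(t)\big]dt\,d\sigma .$$
The last term is at most $h^2/W$ in absolute value, because $\|\chi(\cdot-\sigma)-\chi\|_{L^1}\le4\sigma/W$.

Next, write $(v(x_i)-1)\,dt=(M/\omega)\sin(\omega x_i)\,dx_i/y_i$ and integrate by parts. This shows that $v(x_i)-1$ contributes $O(\omega^{-2})$ to the first integral. Since $\eta_i=0$ before time $hi$, the remaining contribution is the left side of (17). Therefore
$$J_i-J_{i-1}\ge\frac{c_1M}{\omega}-O(\omega^{-2}).$$
For large $\omega$ this is a positive constant independent of $i$, which contradicts the boundedness of $J_i$. The first assertion follows.

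*The term of order $M$.* Let $v(x)=1$ for $x\le0$ and $v(x)=1-Mx$ for $0\le x\le L$. Let $v$ be constant beyond $L$, where $L<1/M$ is close to $1/M$. Start two vehicles on $\Gamma^*$ with $x_1=0$ and $x_2=-T$, and keep the follower on the center.

On the slope, $y_1=e^{-Mt}$. While $x_2\le0$,
$$h\dot w_2=e^{-Mt}-1-w_2,\qquad w_2(0)=0.\tag{19}$$
So $w_2<0$ and $y_2<1$ for $t>0$, and (19) is valid at least until time $T$. For $M\le1$ we have $1-e^{-Mt}\ge M(1-e^{-t})$. Hence
$$\delta_2(T)=\frac1h\int_0^Te^{-(T-t)/h}(1-e^{-Mt})\,dt\ge c_2(T)\,M .$$
For the second assertion, use this example when $k\ge1$ and the ripple when $k<1$. ∎

### E. Proof of item 4)

Continue the last example, now with $k<M<1/T$. We compute as if the slope continued to $1/M$, and choose $L$ at the end.

While $x_2\le0$ we have $y_2=(s_2+1)/h\ge1/h$. So the follower reaches $0$ at a finite time $t_*$, and $w_2(t_*)<0$ by (19). From then on let
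$$\delta=|w_2(t_*)|e^{-k(t-t_*)},\qquad y_2=\min\{v(x_2)+\delta,\ (s_2+\delta)/T\}.$$
As long as $s_2>0$, the follower moves forward and both vehicles are on the slope. Then $v(x_2)=y_1+Ms_2$, and
$$hw_2=(1-MT)s_2-Te^{-Mt},\qquad h\dot w_2=-Mhw_2-(1-MT)\,\varepsilon_{21}.\tag{20}$$
Here $\varepsilon_{21}=\min\{\delta,(\delta+hw_2)/T\}$. The ratio $\xi=w_2/\delta$ therefore solves
$$\dot\xi=-(M-k)\xi-\frac{1-MT}{h}\min\Big\{1,\frac{1+h\xi}{T}\Big\},\qquad\xi(t_*)=-1 .$$

The right side is strictly decreasing in $\xi$, positive at $-1$ and negative at $0$. So $\xi$ increases toward a limit $\xi_*\in(-1,0)$. In particular $|w_2|<\delta$ after $t_*$. The follower is thus above the center with largest error $\delta$, and the curve is a solution.

By (20),
$$(1-MT)s_2\le Te^{-Mt}-h|\xi_*|\,|w_2(t_*)|\,e^{-k(t-t_*)}.$$
Since $k<M$, the right side is eventually negative. So $s_2$ vanishes at a finite time $t_c$. Any $L\in(x_1(t_c),1/M)$ gives an admissible profile with the same trajectory up to $t_c$. ∎

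## VI. A Numerical Example

The simulations in [1] use $T=k=1$ and a drop from 20 m/s to 10 m/s over 500 m. For a linear drop this gives $M=0.02$. Take
$$\tau_+=7/6,\qquad\tau_-=3/4,\qquad\mu=0.025,\qquad\gamma=0.15 .$$
Lemma 2 applies because $e^{7/240}-1+0.02<0.05$. By (10),
$$0.176\le P/v\le0.226,\qquad0.195\le Q/v\le0.205 .$$
Condition (11) holds since $0.85\cdot0.226<0.195$ and $0.85\cdot0.205<0.176$. The right side of (12) is below $0.133\,v$, so (12) holds too.

Consequently, on every admissible road with $M=0.02$ and for every platoon length, all solutions with initial relative error at most $0.176$ satisfy
$$\delta_i\le0.226\,v(x_i),\qquad s_i\ge0.59\,v(x_i).$$
This certifies the unperturbed scenario of [1] for any number of vehicles. It does not cover the scenario with a 10 m perturbation.

## VII. Discussion

The two terms in the bound $M+M/k$ have different origins. The first reflects the conflict between speed and headway observed in [2]. The second is due entirely to switching. Indeed, a trajectory that stays on the center is a solution for every gain, so for small $M$ item 1) bounds its relative error from $\Gamma^*$ by $CM$. Item 3) shows that switching responds to the slope of the profile even when the amplitude is arbitrarily small. Smoothing the profile or raising the gain reduces the worst case.

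The bounds in Theorem 2 need neither the leader's state nor the predecessor's history, both of which are used in [2]. Unlike [2], we do not treat external disturbances, and the errors remain bounded without being shown to vanish. Actuator lag, input saturation and vehicle length are not modeled, as in [1].

Items 3) and 4) are worst-case statements. Their solutions use the freedom to stay on the center or to leave it where it is repelling. We do not claim that a particular discretization selects them. Items 1) and 2) hold whatever selection is made.

## VIII. Conclusion

The max-error feedback makes the largest error decay until the state meets the Chebyshev center of the errors. Within the class (3), exponential stability of the motion on that center decides whether some gain gives exponential stability.

For platoons with small initial errors, the feedback is safe uniformly in the number of vehicles: on gently varying roads when the gain exceeds a fixed multiple of the slope, and on every admissible road when the gain is large enough. On gentle roads its worst relative error from the target curve has order $M(1+1/k)$. The smallest gain that is safe for all platoon lengths on such roads lies between $M$ and a constant multiple of $M$. Its exact value remains open.
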